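\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{{\mathbb E}}
\newcommand{\dto}{\stackrel{\rm d}{\to}}
\renewcommand{\hat}{\widehat}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Estimating graph dynamics: a martingale proof]{Estimating Graph Dynamics from Population Counts: a Short Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population of random walkers moves on an Erd\H{o}s--R\'enyi graph that is redrawn at every step, and only the occupation numbers of the vertices are recorded. Braunsteins, Mandjes and Montalescot introduced a moment estimator and a least-squares estimator of the edge probability $p$. We give an elementary proof of their consistency and asymptotic normality, valid for every initial distribution. Two one-step identities reduce each estimation error to a single scalar martingale, and the only Markov chain theorem required is the law of large numbers. We also show that the covariance inverted by the moment estimator need not be monotone in $p$, and we explain how to choose the root in that case.
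\end{abstract}

\maketitle

\section{Introduction}

Networks that change over time are rarely seen in full, so their parameters must often be recovered from summaries such as subgraph counts \cite{MW} or degree statistics \cite{GMPW}. The data are still more indirect when one sees only a process that runs on the network.

Braunsteins, Mandjes and Montalescot \cite{BMM} study a basic problem of this kind. Individuals walk on an Erd\H{o}s--R\'enyi graph that is redrawn at each step, and the edge probability $p$ is to be inferred from the number of individuals at each vertex. Their main result \cite[Theorems 2 and 3]{BMM} is the asymptotic normality of two estimators: $\hat p_T$, which inverts the lag-one covariance $c(p)$ of the counts, and $\bar p_T$, which minimizes the squared prediction error. They compute $c(p)$ from a balance equation involving four two-walker scenarios. For each estimator they then combine the Markov chain central limit theorem \cite[Theorem 17.0.1]{MT}, the Cram\'er--Wold device and the delta method in dimension $2n$, with $n$ the number of vertices. The limiting variances are expressed through infinite series of $2n\times 2n$ covariance matrices.

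The proof given here rests on the observation that the centered population vector and its squared length each have a linear drift. These two identities yield $c(p)$, and they also supply one explicit scalar martingale for each estimator. The increments are bounded, so normality follows from a Taylor expansion of a few lines, which we include. The four scenarios, the Markov chain central limit theorem and all multivariate limit arguments are thereby avoided. Stationarity is not needed, and each variance becomes an expectation over a single transition. No result of \cite{BMM} is assumed.

One point in the statement needs care. The theorem for $\hat p_T$ in \cite{BMM} involves $c^{-1}$ and $1/c'(p)$, and it is asserted there, on informal grounds, that $c$ is decreasing. This can fail. We therefore use a definition of $\hat p_T$ that agrees with the original one whenever the latter makes sense, and prove the theorem at every $p$ with $c'(p)\neq0$, that is, whenever the stated variance is defined. At the finitely many other values of $p$, no root of the moment equation converges at rate $\sqrt T$. The theorem for $\bar p_T$ holds without any condition.

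The techniques have a long history. Martingale analysis of conditional least squares is due to Klimko and Nelson \cite{KN}; for aggregate counts of independent Markov chains, see \cite{BS} and its references. Writing a sum as a martingale plus a telescoping term is Gordin's method \cite{Gor}. Our Lemma~\ref{L3} is a special case of the martingale central limit theorem \cite{Bro}, proved by the classical exponential argument. Lemma~\ref{L1} is a centered form of \cite[Lemma 1]{BMM}, and the idea of following two individuals also comes from that paper. For consensus dynamics on \emph{directed} Erd\H{o}s--R\'enyi graphs, Preciado, Tahbaz-Salehi and Jadbabaie \cite{PTJ} obtained the same mean transition matrix and reduced a second-moment computation to a $2\times2$ system. Our contribution is to state the two-walker relation conditionally on the present state (Lemma~\ref{L2}), which makes Gordin's telescoping term explicit.

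Section~\ref{S2} fixes the model and notation. Section~\ref{S3} proves the two identities and defines $\hat p_T$, whose limit theorem is derived in Section~\ref{S4}. Section~\ref{S5} treats $\bar p_T$. Section~\ref{S6}, on which the proofs do not depend, gives an example with non-monotone $c$.

\section{Model and objective}\label{S2}

Fix integers $n\geq2$ and $M\geq1$, let $p\in(0,1)$, and put $q:=1-p$. There are $M$ individuals on the vertices $1,\ldots,n$. Each time step has two stages.
\begin{itemize}
\item[$\circ$] \emph{The graph.} A new undirected graph is drawn, independently of the past. It contains each possible edge independently with probability $p$.
\item[$\circ$] \emph{The walkers.} Given this graph, the individuals move independently. One whose vertex has $k$ neighbors picks its destination uniformly among $k+1$ options: these neighbors and the vertex itself.
\end{itemize}
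Let ${\bs M}_t=(M_{1,t},\ldots,M_{n,t})$ be the vector of occupation numbers at time $t$. We wish to estimate $p$ from ${\bs M}_1,\ldots,{\bs M}_T$ as $T\to\infty$. The law of ${\bs M}_1$ is arbitrary.

The process $({\bs M}_t)$ is a finite Markov chain. All its transition probabilities are positive, because the graph is complete with positive probability. Hence it has a unique stationary law $\pi$, which charges every state and is invariant under relabeling of the vertices. We write $\E_\pi$ for expectation in stationarity, and $\E_t$ for conditional expectation given ${\bs M}_1,\ldots,{\bs M}_t$. The pairs $({\bs M}_t,{\bs M}_{t+1})$ form a finite irreducible chain as well. By the law of large numbers for such chains \cite[Theorem 1.10.2]{Nor}, every real function $f$ satisfies
\begin{equation}\label{lln}
\frac1T\sum_{t=1}^{T}f({\bs M}_t,{\bs M}_{t+1})\to\E_\pi\big[f({\bs M}_1,{\bs M}_2)\big]\quad\text{almost surely.}
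\end{equation}

We work with the centered vector ${\bs Z}_t:={\bs M}_t-(M/n){\bs 1}$ and the two bounded scalars
\[
Q_t:=|{\bs Z}_t|^2=|{\bs M}_t|^2-\frac{M^2}{n},\qquad
R_t:={\bs Z}_t^\top{\bs Z}_{t+1}={\bs M}_t^\top{\bs M}_{t+1}-\frac{M^2}{n},
\]
where $|\cdot|$ is the Euclidean norm. Dependence on $p$ is often left out of the notation.

\section{Method-of-moments based estimator}\label{S3}

We compute the drift of ${\bs Z}_t$ and then that of $Q_t$. Together they determine the stationary covariance $c(p):={\rm Cov}_\pi(M_{i,t},M_{i,t+1})$, on which the first estimator is built.

\subsection{First moment}
The degree $K$ of a vertex is binomial with parameters $n-1$ and $p$. An individual therefore stays put with probability
\[
F:=\E\Big[\frac1{K+1}\Big]=\int_0^1(q+px)^{n-1}\,{\rm d}x=\frac{1+q+\cdots+q^{n-1}}{n}.
\]
By symmetry, it moves to any specified other vertex with probability $G\equiv G_n:=(1-F)/(n-1)$. Set
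\[
I\equiv I(p):=F-G=\frac{q+q^2+\cdots+q^{n-1}}{n-1}.
\]
This polynomial has $I'<0$ on $[0,1]$, with $I(0)=1$ and $I(1)=0$.

\begin{lemma}\label{L1}
For all $t\geq1$, we have $\E_t[{\bs Z}_{t+1}]=I{\bs Z}_t$, and hence $\E_t[R_t]=IQ_t$.
\end{lemma}

\begin{proof}
Summing over the individuals gives $\E_t[M_{i,t+1}]=FM_{i,t}+G(M-M_{i,t})$. Subtract $M/n$ and use $G=(1-I)/n$.
\end{proof}

\subsection{Second moment}
Two individuals at a common vertex of degree $K$ choose the same destination with probability $1/(K+1)$. So they remain together with probability $F$.

Let $b$ be the probability that two individuals at distinct vertices, say $1$ and $2$, are together one step later. Given the state of the edge $\{1,2\}$ they move independently, since their remaining potential edges are disjoint. Suppose first that this edge is present. Then each of them is as likely to end at $1$ as at $2$, and this common probability is $u:=G/p$, because a move from $1$ to $2$ requires the edge. The remaining mass $1-2u$ is spread evenly over $3,\ldots,n$. If the edge is absent, each of them moves as in the model with $n-1$ vertices, and they can meet only at $3,\ldots,n$. Hence
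\begin{equation}\label{b}
b=2pu^2+\frac{p(1-2u)^2}{n-2}+q(n-2)G_{n-1}^2,
\end{equation}
where only the first term is kept if $n=2$. Define
\[
\delta:=1-F+b>0,\qquad v\equiv v(p):=\frac{(1-F)M+bM^2}{\delta}-\frac{M^2}{n}.
\]

\begin{lemma}\label{L2}
For all $t\geq1$, we have $\E_t[Q_{t+1}-Q_t]=-\delta\,(Q_t-v)$.
\end{lemma}

\begin{proof}
Among the ordered pairs of distinct individuals, $|{\bs M}_t|^2-M$ are together at time $t$ and $M^2-|{\bs M}_t|^2$ are apart. Therefore
\begin{align*}
\E_t\big[|{\bs M}_{t+1}|^2\big]&=M+F\big(|{\bs M}_t|^2-M\big)+b\big(M^2-|{\bs M}_t|^2\big)\\
&=(1-\delta)|{\bs M}_t|^2+\delta\big(v+M^2/n\big).
\end{align*}
Now subtract $|{\bs M}_t|^2$.
\end{proof}

\subsection{Estimator}
Taking stationary expectations in the two lemmas gives $\E_\pi[{\bs Z}_1]={\bs 0}$, $\E_\pi[Q_1]=v$ and $\E_\pi[R_1]=Iv$. In particular $v>0$, as $\pi$ charges the states with all individuals at one vertex. By symmetry $\E_\pi[R_1]=nc(p)$, so we obtain the covariance in closed form.

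\begin{theorem}\label{T1}
For all $p\in(0,1)$, we have $c(p)=I(p)\,v(p)/n$.
\end{theorem}

Thus $c$ is a rational function with no pole in $(0,1]$, positive on $(0,1)$ and zero at $1$. Being non-constant, it takes each value finitely often, and $c'$ has finitely many zeros.

With $\bar{\bs Z}_T:=T^{-1}\sum_{t=1}^T{\bs Z}_t$, the empirical covariance used in \cite{BMM} is
\begin{align}
\hat c_T&:=\frac1n\Bigg(\frac1{T-1}\sum_{t=1}^{T-1}{\bs M}_t^\top{\bs M}_{t+1}-\bigg|\frac1T\sum_{t=1}^T{\bs M}_t\bigg|^2\Bigg)\notag\\
&\phantom{:}=\frac1n\Bigg(\frac1{T-1}\sum_{t=1}^{T-1}R_t-|\bar{\bs Z}_T|^2\Bigg).\label{chat}
\end{align}
We let $\hat p_T$ be the solution $x\in(0,1)$ of $c(x)=\hat c_T$. If there are several, we take the one nearest to the least-squares estimator $\bar p_T$ of Section~\ref{S5}, and the smaller one in case of a tie. If there is none, we put $\hat p_T:=\bar p_T$. Whenever $c^{-1}(\hat c_T)$ is well defined, $\hat p_T$ is thus the estimator of \cite{BMM}.

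\section{Asymptotic normality}\label{S4}

We first prove a scalar limit lemma that serves both estimators. We apply it to $\hat c_T$, and then pass to $\hat p_T$.

\subsection{Asymptotic normality of martingale sums}

\begin{lemma}\label{L3}
Let $\xi_t=f({\bs M}_t,{\bs M}_{t+1})$ be real and satisfy $\E_t[\xi_t]=0$ for all $t$. Then
\[
\frac1{\sqrt T}\sum_{t=1}^T\xi_t\dto{\mathcal N}(0,\sigma^2),\qquad\sigma^2:=\E_\pi[\xi_1^2].
\]
\end{lemma}

\begin{proof}
Fix $\theta\in{\mathbb R}$. Put $h:=\theta/\sqrt T$ and $s_t:=\E_t[\xi_t^2]$, which is a fixed function of ${\bs M}_t$, and let
\[
W_k:=\exp\sum_{t=1}^k\Big({\rm i}h\xi_t+\tfrac12h^2s_t\Big),\qquad0\leq k\leq T.
\]
Then $|W_k|\leq\exp(\theta^2\max f^2/2)$, and $W_{k-1}$ is determined by ${\bs M}_1,\ldots,{\bs M}_k$. Taylor's formula gives, with constants depending only on $\theta$ and $f$,
\[
\E_k[W_k]=W_{k-1}\,e^{h^2s_k/2}\big(1-\tfrac12h^2s_k+O(|h|^3)\big)=W_{k-1}+O(T^{-3/2}).
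\]
Taking expectations and summing over $k$ yields $\E[W_T]\to1$. By \eqref{lln}, the bounded variables $|W_T|=\exp(\frac12h^2\sum_{t\leq T}s_t)$ tend to $e^{\theta^2\sigma^2/2}$ almost surely, and hence in $L^1$. It follows that
\[
e^{\theta^2\sigma^2/2}\,\E\Big[\exp\Big({\rm i}h\sum_{t=1}^T\xi_t\Big)\Big]=\E[W_T]+o(1)\to1,
\]
which is the required convergence of characteristic functions.
\end{proof}

\subsection{Asymptotic normality of the covariance estimator}
By \eqref{lln} and \eqref{chat}, $\hat c_T\to c(p)$ almost surely. To find the fluctuations, define
\[
C_t:=R_t-Iv+\frac I\delta\,(Q_{t+1}-Q_t).
\]
Lemmas~\ref{L1} and~\ref{L2} give $\E_t[C_t]=IQ_t-Iv-I(Q_t-v)=0$. Since the last term of $C_t$ telescopes, \eqref{chat} becomes
\[
n\big(\hat c_T-c(p)\big)=\frac1{T-1}\sum_{t=1}^{T-1}C_t-\frac I\delta\cdot\frac{Q_T-Q_1}{T-1}-|\bar{\bs Z}_T|^2.
\]
The second term is $O(1/T)$. So is the mean of the third: by Lemma~\ref{L1}, $\E[{\bs Z}_s^\top{\bs Z}_t]=I^{t-s}\,\E[Q_s]\leq M^2I^{t-s}$ for $s\leq t$, whence $\E[|\bar{\bs Z}_T|^2]\leq2M^2/((1-I)T)$. After multiplication by $\sqrt T$ both terms tend to zero in probability, and Lemma~\ref{L3} gives
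\begin{equation}\label{cltc}
\sqrt T\big(\hat c_T-c(p)\big)\dto{\mathcal N}(0,\sigma_c^2),\qquad\sigma_c^2:=\frac{\E_\pi[C_1^2]}{n^2}.
\end{equation}

\subsection{Asymptotic normality of the parameter estimator}
Suppose that $c$ is strictly monotone near $p$, as is the case when $c'(p)\neq0$. Then $c$ has a continuous local inverse. Almost surely, the equation $c(x)=\hat c_T$ therefore has a solution $x_T$ for all large $T$, with $x_T\to p$. In Section~\ref{S5} we deduce directly from \eqref{lln} that $\bar p_T\to p$ almost surely. Hence
\[
|\hat p_T-\bar p_T|\leq|x_T-\bar p_T|\to0,
\]
and so $\hat p_T\to p$. For large $T$, the mean value theorem now gives $\hat c_T-c(p)=c'(y_T)(\hat p_T-p)$ with $y_T\to p$. Combining this with \eqref{cltc} and Slutsky's lemma proves the first main result.

\begin{theorem}\label{T2}
Let $p\in(0,1)$ and let ${\bs M}_1$ have any law. If $c$ is strictly monotone near $p$, then $\hat p_T\to p$ almost surely. If $c'(p)\neq0$, then moreover
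\[
\sqrt T\big(\hat p_T-p\big)\dto{\mathcal N}\big(0,\,\sigma_c^2/c'(p)^2\big).
\]
\end{theorem}

\section{Least-squares based estimator}\label{S5}

By Lemma~\ref{L1}, the one-step prediction error ${\bs M}_{t+1}-\E_t[{\bs M}_{t+1}]$ equals ${\bs Z}_{t+1}-I(p){\bs Z}_t$. The second estimator of \cite{BMM} can therefore be written as
\[
\bar p_T:=\mathop{\rm arg\,min}_{x\in[0,1]}\,\sum_{t=1}^{T-1}\big|{\bs Z}_{t+1}-I(x){\bs Z}_t\big|^2,
\]
where we take the smallest minimizer if there are several. The sum is a quadratic in $I(x)$ with leading coefficient $\sum_{t<T}Q_t$. By \eqref{lln}, almost surely this coefficient is positive for large $T$, and the unconstrained minimizer of the quadratic satisfies
\[
\hat I_T:=\frac{\sum_{t<T}R_t}{\sum_{t<T}Q_t}\to\frac{I(p)\,v}{v}=I(p)\in(0,1).
\]
Consequently $\bar p_T=I^{-1}(\hat I_T)$ for large $T$, and $\bar p_T\to p$.

Put $D_t:=R_t-IQ_t$, so that $\E_t[D_t]=0$ by Lemma~\ref{L1}. Applying Lemma~\ref{L3} to the numerator and \eqref{lln} to the denominator, we find
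\begin{equation}\label{cltI}
\sqrt T\big(\hat I_T-I(p)\big)=\frac{T^{-1/2}\sum_{t<T}D_t}{T^{-1}\sum_{t<T}Q_t}\dto{\mathcal N}(0,\sigma_I^2),\qquad\sigma_I^2:=\frac{\E_\pi[D_1^2]}{v^2}.
\end{equation}
Since $I'(p)<0$, the mean value theorem yields the second main result as before.

\begin{theorem}\label{T3}
Let $p\in(0,1)$ and let ${\bs M}_1$ have any law. Then $\bar p_T\to p$ almost surely, and
\[
\sqrt T\big(\bar p_T-p\big)\dto{\mathcal N}\big(0,\,\sigma_I^2/I'(p)^2\big).
\]
\end{theorem}

\begin{remark}\label{R1}
In \cite{BMM}, $\sigma_c^2$ and $\sigma_I^2$ denote the variances of the Gaussian limits of the statistics in \eqref{cltc} and \eqref{cltI}, so they coincide with ours. Our formulas show that both are positive. Indeed, start with all individuals at vertex $1$, and compare the transition in which all stay with the one in which all move to vertex $2$. Both have positive probability and give the same $Q_1$ and $Q_2$, while the values of $R_1$ differ by $M^2$. Hence neither $C_1$ nor $D_1$ vanishes almost surely.\hfill$\Diamond$
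\end{remark}

\section{A worked example}\label{S6}

If $n=2$ or $M=1$, then $v=M(1-1/n)$ does not depend on $p$, so $c'<0$ throughout $(0,1)$. The case $n=3$ already shows why Theorem~\ref{T2} needs both a choice of root and the condition $c'(p)\neq0$.

For $n=3$ we have $1-F=p(3-p)/3$, $u=(3-p)/6$ and $G_2=p/2$. Then \eqref{b} gives $b=p(6-p-p^2)/12$, and Theorem~\ref{T1} reads
\begin{equation}\label{c3}
c(p)=\frac{M(1-p)(2-p)}{9}\left(1+\frac{(M-1)\,p(1-p)}{18-5p-p^2}\right).
\end{equation}
Thus $c(0+)=2M/9$, $c(1)=0$ and $c'(0+)=M(M-28)/81$. For $M\geq29$ the function $c$ increases initially and attains its maximum inside $(0,1)$. It is then not injective, and $c'$ has a zero in $(0,1)$.

Now let $n$ and $M$ be arbitrary, and suppose that $c'(p)=0$. Fix $L>0$. A solution of $c(x)=\hat c_T$ with $|x-p|\leq L/\sqrt T$ forces $|\hat c_T-c(p)|\leq L'/T$ for a constant $L'$ and large $T$, by Taylor's formula. The probability of this tends to zero, by \eqref{cltc} and Remark~\ref{R1}. So at such a $p$ no choice of root is $\sqrt T$-consistent, whereas Theorem~\ref{T3} still applies.

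\begin{remark}
As in \cite{BMM}, we have defined $c(p)$ to be the true stationary covariance. The expression for it in \cite[Theorem 1]{BMM} needs a correction. Scenario 4 there treats the degrees of the two starting vertices as independent, although both depend on the edge between those vertices. For $n=3$ the probability in question is $p^2(q/4+p/9)$, rather than $p^2(q/2+p/3)^2$. The latter value would replace the denominator $18-5p-p^2$ in \eqref{c3} by $18+p-p^2$. This leaves $c'(0+)$ unchanged, so monotonicity fails for either formula.\hfill$\Diamond$
\end{remark}

\end{document}
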